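\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Bh}{B_{\mathrm{hybrid}}}
\newcommand{\Br}{B_{\text{RAS-imp}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Edge Multiscale Coarse Spaces for Helmholtz Problems in Rough Media:\\ Superalgebraic Accuracy for Most Overlap Widths\\ and a Three-Dimensional Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
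Edge multiscale coarse spaces consist of local solutions whose Dirichlet data are piecewise multilinear on a boundary mesh of level $\ell$. They require no eigenvalue problem, but their published error bounds decay only like a power of $2^{-\ell}$. We study them for the Helmholtz equation with measurable coefficients of bounded contrast in $(0,1)^d$, $d=2,3$. The grid is Cartesian with size $h$, the subdomains have size $H\le c_0/k$ and generous overlap, and the local problems keep the physical impedance condition. We prove that in every such medium, among about $2^\ell$ equally spaced overlap widths, all but $O(L^d)$ give local accuracy $e^{-L}$. A randomized test finds such a width for each subdomain. If $H\simeq k^{-1}$, and $h^{-1}$ and the discrete stability constant grow polynomially in $k$, the hybrid Schwarz iteration is then a contraction at level $\ell=d\log_2\log k+O(1)$. In three dimensions its coarse space has dimension $O(k^3\log^6k)$, or $O(k^3\log^2k\log\log k)$ if $O(\log\log k)$ widths are combined. A single width cannot be fixed in advance. For $d=3$, any prescribed width, small $\eta>0$ and $2^\ell\le c(H/h)^{1/4}$, we construct an anisotropic medium, with contrast depending only on $\eta$, in which the local error is at least of order $2^{-(1/2+\eta)\ell}$. For $kH\simeq1$, the iteration in this medium is not a contraction in the energy norm.
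\end{abstract}

\section{Introduction}

Time-harmonic waves in seismic and acoustic models travel through media that are three-dimensional, discontinuous and many wavelengths wide. Discretization leads to very large indefinite linear systems. Domain decomposition is a natural way to solve them in parallel, and one would like its convergence to depend neither on the wavenumber $k$ nor on the smoothness of the medium.

The restricted additive Schwarz method with local impedance problems (RAS-imp) is analyzed in \cite{GGGLS,GGS}. It passes information only between neighboring subdomains, so it must be supplemented by a coarse space when the subdomains are small. Wavenumber-explicit two-level theory is available for piecewise polynomial coarse spaces \cite{GS,GST}, for localized orthogonal decomposition \cite{LXZZ}, and for spectral coarse spaces \cite{HuLi,MASZ}. The spectral spaces of \cite{MASZ} descend from the work of Babu\v{s}ka and Lipton \cite{BL}. They converge nearly exponentially for measurable coefficients, at the price of an eigenvalue problem in every subdomain.

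Edge multiscale spaces \cite{FCL,FLCG,FuLi} avoid that price. One prescribes hat functions on a mesh of level $\ell$ on the boundary of each subdomain, extends them by solving the homogeneous equation, and multiplies by a partition of unity. Fu, Gong, Li and Wang \cite{FGLW} combine this space with RAS-imp into a hybrid Schwarz method (EMs-HS). For constant coefficients they obtain the local rate $2^{-\ell/2}$. Their contraction theorem needs either $\ell\approx2\log_2k$ or all boundary unknowns, which gives a coarse space of dimension about $\min\{k^{3d-2},k^{-1/2}h^{-d}\}$. A variant by Fu, Gong, Li and Liao \cite{FGLL}, again for constant coefficients, has the rate $2^{-\ell}$ and needs $\ell>\frac12\log_2k$. In both analyses the number of basis functions per subdomain is a power of $k$. Yet the experiments in \cite{FGLW} succeed with $\ell\le1$, also for a discontinuous wave speed in three dimensions.

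This raises a basic question. Can boundary data that know nothing about a rough medium compete with eigenfunctions computed from it? In particular, does a polylogarithmic number of edge functions per subdomain suffice in three dimensions?

We show that the answer depends on the overlap width, that is, on where the artificial boundary is placed. Theorem~\ref{thm:most} states that, in any medium of bounded contrast, at most $O(L^d)$ of about $2^\ell$ equally spaced widths fail to give the local accuracy $e^{-L}$. Hence at least half of them give the rate $\exp(-c2^{\ell/d})$. If the edge spaces of $q$ widths are added together, the proportion of failures is $O(L^{d-1}(CL2^{-\ell})^q)$. With $q\simeq\log L$, this yields accuracy $e^{-L}$ from $O(L^{d-1}\log L)$ functions, while order $L^{d-1}$ is necessary already for the Laplacian. Theorem~\ref{thm:contraction} and Corollary~\ref{cor:dim} deduce that EMs-HS contracts with a coarse space of dimension $k^d$ times a power of $\log k$, if the discrete problem is polynomially stable. In the other direction, Theorem~\ref{thm:lower} shows that for a width prescribed in advance, no rate $2^{-s\ell}$ with $s>1/2$ holds uniformly over three-dimensional anisotropic media of sufficiently large fixed contrast. The theorem applies to every space of boundary functions with an inverse inequality, so the obstruction is not specific to hat functions.

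All results are proved at the discrete level. We use multilinear elements on a Cartesian grid, subdomains of size $H\le c_0/k$ and generous overlap. Constants depend on the contrast.

The positive result rests on a logarithmic determinant that decreases as the subdomain grows. Each bad width lowers it by a fixed amount, and its initial value is $O(L^d)$. Gram determinants on nested domains are used to count harmonic functions in \cite{CM,PLi}, and counting the doublings of a regularized determinant is familiar from \cite{APS}. The counterexample builds on the exchange of Fourier modes by which Pli\'s \cite{Plis} and Miller \cite{Miller} disproved unique continuation; see also Filonov \cite{Filonov}. We add a nearly lossless version of this exchange, a way to steer the outgoing flux, and a fixed point argument that makes the discrete flux exactly orthogonal to the edge space. We do not claim a smaller dimension than spectral spaces or random boundary data \cite{BS} can achieve. Our subject is what prescribed boundary functions can and cannot do.

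Section~\ref{sec:problem} introduces the discrete problem, Section~\ref{sec:schwarz} the Schwarz method and Section~\ref{sec:coarse} the coarse space. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:counter} the lower bounds. Functions are complex valued unless stated otherwise, and
\[
\|v\|_V^2:=\|\nabla v\|_{L^2(\Omega)}^2+k^2\|v\|_{L^2(\Omega)}^2,\qquad
\|v\|_{H,D}^2:=\|\nabla v\|_{L^2(D)}^2+H^{-2}\|v\|_{L^2(D)}^2 .
\]
The constants $c$, $C$ and those hidden in $\lesssim$ and $\simeq$ depend only on the contrast $\Lambda$ and on the constant $C_{\rm G}$ of the partition of unity. In Section~\ref{sec:counter} they may also depend on $\eta$.

\section{The Helmholtz equation and its finite element approximation}\label{sec:problem}

Let $\Omega=(0,1)^d$, $d=2,3$, and $k\ge1$. We consider
\begin{equation}\label{eq:pde}
-\dv(\sigma\nabla u)-k^2nu=f\ \text{ in }\Omega,\qquad \sigma\nabla u\cdot\mathbf n+\ii ku=g\ \text{ on }\partial\Omega .
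\end{equation}

\begin{assumption}[Rough medium]\label{ass:medium}
The coefficients are measurable, the matrix $\sigma$ is real and symmetric, and for some $\Lambda\ge1$,
\[
\Lambda^{-1}I\le\sigma\le\Lambda I,\qquad \Lambda^{-1}\le\Re n\le|n|\le\Lambda,\qquad\Im n\le0 .
\]
\end{assumption}

For an open box $D\subset\Omega$ we set
\[
a_D(u,v):=\int_D\big(\sigma\nabla u\cdot\nabla\bar v-k^2nu\bar v\big)\dd x+\ii k\int_{\partial D\cap\partial\Omega}u\bar v\dd s,\qquad a:=a_\Omega .
\]
The multiplicative trace inequality and Assumption~\ref{ass:medium} give continuity and the G\aa rding inequality:
\begin{equation}\label{eq:garding}
|a(u,v)|\lesssim\|u\|_V\|v\|_V,\qquad \Re a(v,v)+2\Lambda k^2\|v\|_{L^2(\Omega)}^2\ge\Lambda^{-1}\|v\|_V^2 .
\end{equation}

Let $V_h$ be the space of continuous piecewise multilinear functions on the Cartesian grid of size $h$, and let $I_h$ be nodal interpolation. For $v\in V_h$, a Lipschitz function $\zeta$ and a grid cell $K$,
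\begin{equation}\label{eq:comm}
\begin{aligned}
\|I_h(\zeta v)\|_{L^2(K)}&\lesssim\|\zeta\|_{L^\infty(K)}\|v\|_{L^2(K)},\\
\|\nabla I_h(\zeta v)-\zeta\nabla v\|_{L^2(K)}&\lesssim\|\nabla\zeta\|_{L^\infty(K)}\|v\|_{L^2(K)} .
\end{aligned}
\end{equation}
The first bound follows by comparing nodal values. For the second, subtract a constant from $\zeta$ and use the first bound and the inverse inequality.

The discrete problem is $Au_h=F_h$, where $A:V_h\to V_h'$ is defined by $\langle Au,v\rangle=a(u,v)$. Global operator norms refer to $\|\cdot\|_V$ and its dual norm.

\begin{assumption}[Discrete solvability]\label{ass:stab}
The operator $A$ is invertible. We write $S:=\max\{1,\|A^{-1}\|\}$.
\end{assumption}

\begin{remark}
Only $\log S$ enters the size of the coarse space. Polynomial growth of $S$ in $k$ is the usual hypothesis for heterogeneous media \cite{MASZ}. It holds for instance when $\Im n\le-1/k$: then $\Im a(v,v)\ge k\|v\|^2_{L^2(\Omega)}$, and \eqref{eq:garding} gives $S\lesssim k$ for every $h$.
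\end{remark}

\section{The hybrid Schwarz method}\label{sec:schwarz}

Divide $\Omega$ into $N=H^{-d}$ cubes $K_i$ of side $H\le1/2$, with $H/h\in8\mathbb N$. For an overlap width $\delta\in h\mathbb N$ with $0<\delta\le H/2$, define the box
\[
D_i^\delta:=\{x\in\Omega:\dist_\infty(x,K_i)<\delta\},\qquad \omega_i:=D_i^{H/8}.
\]
The subdomains are $\Omega_i=D_i^{\delta}$, with a width $\delta\in[H/4,3H/8]$ that may depend on $i$. We fix a partition of unity $\{\chi_i\}\subset V_h$ with
\[
\sum_i\chi_i=1,\qquad0\le\chi_i\le1,\qquad\chi_i=0\text{ in }\Omega\setminus\omega_i,\qquad|\nabla\chi_i|\le C_{\rm G}/H .
\]

\begin{assumption}[Scale resolution]\label{ass:res}
We have $kH\le c_0$, where $c_0\in(0,1)$ is a sufficiently small constant depending only on $\Lambda$ and $C_{\rm G}$.
\end{assumption}

For $D=D_i^\delta$, the artificial boundary $\gamma(D):=\overline{\partial D\cap\Omega}$ is a nonempty union of faces. Let $V_h(D)$ be the restriction of $V_h$ to $D$, and let $V_h^0(D)$ be the subspace of functions vanishing on $\gamma(D)$. The discrete Helmholtz harmonic functions form the space
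\[
V^\partial(D):=\{u\in V_h(D):a_D(u,v)=0\ \ \forall v\in V_h^0(D)\}.
\]
Restriction maps $V^\partial(D_i^\delta)$ into $V^\partial(D_i^{\delta'})$ for $\delta'\le\delta$. By the trace and Friedrichs inequalities, $a_D$ is bounded in $\|\cdot\|_{H,D}$, and
\begin{equation}\label{eq:dir}
\Re a_D(v,v)\gtrsim\|v\|_{H,D}^2\qquad\forall v\in V_h^0(D).
\end{equation}
Thus each finite element trace on $\gamma(D)$ has exactly one extension in $V^\partial(D)$. Finite overlap and \eqref{eq:comm} give
\begin{equation}\label{eq:glue}
\Big\|\sum_iI_h(\chi_iv_i)\Big\|_V^2\lesssim\sum_i\|v_i\|_{H,\omega_i}^2\qquad\forall v_i\in V_h(\omega_i).
\end{equation}

\subsection{RAS-imp preconditioner}

The local impedance form is $a_i(u,v):=a_{\Omega_i}(u,v)+\ii k\int_{\gamma(\Omega_i)}u\bar v\dd s$, with operator $A_i$. Add the real and imaginary parts of $a_i(v,v)$ and use $\|v\|^2_{L^2(\Omega_i)}\lesssim H^2\|\nabla v\|^2_{L^2(\Omega_i)}+H\|v\|^2_{L^2(\partial\Omega_i)}$. For small $c_0$ this gives
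\begin{equation}\label{eq:imp}
|a_i(v,v)|\gtrsim\|\nabla v\|^2_{L^2(\Omega_i)}+k\|v\|^2_{L^2(\partial\Omega_i)}\gtrsim kH\|v\|_{H,\Omega_i}^2\qquad\forall v\in V_h(\Omega_i).
\end{equation}
Let $R_i^T:V_h(\Omega_i)\to V_h$ extend nodal values by zero, and let $R_i$ be its dual. We set
\[
\Br r:=\sum_iI_h(\chi_iA_i^{-1}R_ir),\qquad Q_i:=A_i^{-1}R_iA .
\]

\subsection{The EMs-HS preconditioner}

Given a coarse space $V_{h,0}\subset V_h$ with inclusion $R_0^T$, let $A_0:=R_0AR_0^T$. When $A_0$ is invertible, $Q_0:=R_0^TA_0^{-1}R_0A$ is the Galerkin projection onto $V_{h,0}$. The preconditioner of \cite{HuLi,FGLW} is
\[
\Bh:=\Br+R_0^TA_0^{-1}R_0(I-A\Br),
\]
and its error operator satisfies
\begin{equation}\label{eq:error}
(I-\Bh A)v=(I-Q_0)\sum_iI_h\big(\chi_i(v-Q_iv)\big).
\end{equation}
We need the following version of \cite[Lemma 4.4]{HuLi}.

\begin{lemma}\label{lem:ras}
Let Assumptions~\ref{ass:medium} and~\ref{ass:res} hold and let $v\in V_h$. Then $v|_{\Omega_i}-Q_iv\in V^\partial(\Omega_i)$, and
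\[
\Big(\sum_i\|v-Q_iv\|_{H,\Omega_i}^2\Big)^{1/2}\lesssim(kH)^{-2}(H/h)^{1/2}\|v\|_V .
\]
\end{lemma}

\begin{proof}
For $y\in V_h^0(\Omega_i)$ we have $a_{\Omega_i}(Q_iv,y)=a_i(Q_iv,y)=a(v,R_i^Ty)=a_{\Omega_i}(v,y)$. This is the first claim. For general $y\in V_h(\Omega_i)$, the function $R_i^Ty$ vanishes outside $D_i^{H/2}$, and scaling gives
\[
\|R_i^Ty\|_{H,\Omega}\lesssim\|y\|_{H,\Omega_i}+h^{-1/2}\|y\|_{L^2(\partial\Omega_i)}\lesssim(H/h)^{1/2}\|y\|_{H,\Omega_i}.
\]
Taking $y=Q_iv$ and using \eqref{eq:imp}, we get $\|Q_iv\|_{H,\Omega_i}\lesssim(kH)^{-1}(H/h)^{1/2}\|v\|_{H,D_i^{H/2}}$. Sum the squares and use $\|v\|_{H,\Omega}\le(kH)^{-1}\|v\|_V$.
\end{proof}

\section{Coarse space}\label{sec:coarse}

\subsection{Edge spaces}

Let $1\le2^\ell\le H/h$ and $D=D_i^\delta$. In each coordinate direction, divide $D$ into $2^\ell$ intervals whose endpoints lie on the fine grid and whose lengths differ by at most $h$. The edge space $E_\ell(D)$ consists of the traces on $\gamma(D)$ of the continuous piecewise multilinear functions on this tensor grid. The local multiscale space is
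\[
W_\ell(D):=\{u\in V^\partial(D):u|_{\gamma(D)}\in E_\ell(D)\},\qquad\dim W_\ell(D)\lesssim2^{\ell(d-1)} .
\]
For an interior box with equal intervals, this is the space of \cite{FGLW}. For a box touching $\partial\Omega$, we keep the impedance condition on $\partial\Omega$, whereas \cite{FGLW} prescribes Dirichlet data there as well.

\subsection{Candidate widths and the coarse space}

Let $C_1$ be the constant of Lemma~\ref{lem:step} below, and put
\begin{equation}\label{eq:widths}
\Delta_\ell:=h\lceil C_12^{-\ell}H/h\rceil,\qquad T_\ell:=\Big\lfloor\frac H{8\Delta_\ell}\Big\rfloor,\qquad D_{i,t}:=D_i^{H/4+t\Delta_\ell}\quad(0\le t\le T_\ell).
\end{equation}
Note that $T_\ell+1\simeq2^\ell$. For a nonempty set $\bt\subset\{1,\dots,T_\ell\}$, define a local space and its accuracy by
\[
W_{i,\bt}:=\sum_{t\in\bt}W_\ell(D_{i,t})|_{\omega_i},\qquad
\varepsilon_i(\bt):=\sup_{0\ne u\in V^\partial(D_{i,\max\bt})}\ \inf_{y\in W_{i,\bt}}\frac{\|u-y\|_{H,\omega_i}}{\|u\|_{H,D_{i,\max\bt}}} .
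\]
Once a set $\bt_i$ with $q$ elements has been chosen for each $i$, we take
\begin{equation}\label{eq:coarse}
\Omega_i:=D_{i,\max\bt_i},\qquad V_{h,0}:=\sum_iI_h(\chi_iW_{i,\bt_i}),\qquad\dim V_{h,0}\lesssim q\,2^{\ell(d-1)}H^{-d}.
\end{equation}
For $q=1$ this is EMs-HS with one overlap width per subdomain. Algorithm~\ref{alg} chooses the sets. Its test costs one extra local solve and one least squares problem; estimating a norm by a random vector in this way goes back to Dixon \cite{Dixon}.

\begin{algorithm}[ht]
\caption{Selection of the overlap widths.}\label{alg}
\begin{algorithmic}[1]
\Require The level $\ell$, the number $q$ of widths and the accuracy parameter $L$.
\For{$i=1,\dots,N$, in parallel}
\Repeat
\State Draw a $q$-element set $\bt_i\subset\{1,\dots,T_\ell\}$ uniformly and compute $W_{i,\bt_i}$.
\State Draw independent standard complex Gaussian nodal values on $\gamma(D_{i,\max\bt_i})$.
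\State Extend them to $u\in V^\partial(D_{i,\max\bt_i})$.
\Until{$\inf_{y\in W_{i,\bt_i}}\|u-y\|_{H,\omega_i}\le H^{d/2-1}e^{-2L}$}
\EndFor
\State Define $\Omega_i$ and $V_{h,0}$ by \eqref{eq:coarse}.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:analysis}

We first prove an algebraic estimate with a small exponent, valid for every width. We then show that it improves to a superalgebraic one for most widths. The contraction follows by a duality argument of Schatz type. Assumptions~\ref{ass:medium} and~\ref{ass:res} are in force throughout. Sections~\ref{sec:every} and~\ref{sec:most} do not use Assumption~\ref{ass:stab}, and they also hold for $0\le k<1$.

\subsection{Approximation for every overlap width}\label{sec:every}

The transposition argument of \cite{FGLW} needs $H^2$ regularity. We replace it by a weighted energy estimate based on Hardy's inequality, in the manner of Ne\v{c}as \cite{Necas}.

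\begin{lemma}[Algebraic estimate]\label{lem:step}
There is $\alpha=\alpha(\Lambda)>0$ with the following property. For $D=D_i^\delta$ and $2^\ell\le H/h$ there is a linear map $P_\ell:V^\partial(D)\to W_\ell(D)$ such that
\[
\|u-P_\ell u\|_{H,D_i^{\delta-\Delta}}\lesssim\Big(\frac{2^{-\ell}H}{\Delta}\Big)^{\alpha}\|u\|_{H,D}\qquad\text{for all }\Delta\in h\mathbb N,\ 0<\Delta<\delta .
\]
In particular, there is $C_1=C_1(\Lambda)\ge1$ such that the left side is at most $\frac12\|u\|_{H,D}$ when $\Delta\ge C_12^{-\ell}H$.
\end{lemma}

\begin{proof}
Rescale so that $H=1$; the wavenumber is then at most $c_0$. Put $r=2^{-\ell}\ge h$, $\gamma=\gamma(D)$ and $\varrho=r+\dist(\cdot,\gamma)$. The weight $\varrho$ is at most $3$, and it varies by at most a factor $3$ on each fine cell.

Let $u_\ell$ be a linear quasi-interpolant \cite{SZ} of $u$ on the tensor grid of level $\ell$, so that
\[
r^{-1}\|u-u_\ell\|_{L^2(D)}+\|\nabla(u-u_\ell)\|_{L^2(D)}\lesssim\|\nabla u\|_{L^2(D)} .
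\]
Let $P_\ell u\in W_\ell(D)$ have the trace $u_\ell|_\gamma$. Put $g=I_h\big((2-\varrho/r)_+(u-u_\ell)\big)$. Then $g=u-P_\ell u$ on $\gamma$, and $g$ is supported where $\varrho\le4r$. For $|\beta|\le1$ define
\[
|v|_\beta^2:=\int_D\varrho^{2\beta}\big(|\nabla v|^2+\varrho^{-2}|v|^2\big)\dd x .
\]
By \eqref{eq:comm}, $|g|_\alpha\lesssim r^\alpha\|u\|_{H,D}$. The function $y=u-P_\ell u-g$ belongs to $V_h^0(D)$ and satisfies
\begin{equation}\label{eq:y}
a_D(y,v)=-a_D(g,v)\qquad\forall v\in V_h^0(D).
\end{equation}

We use two facts, with constants independent of $\alpha$. First, the one-dimensional Hardy inequality, applied normal to each artificial face, gives $\|\phi/\varrho\|_{L^2(D)}\lesssim\|\nabla\phi\|_{L^2(D)}$ for $\phi\in H^1(D)$ vanishing on $\gamma$. With $\phi=\varrho^\alpha y$ and $\alpha$ small, this yields
\[
|y|_\alpha\lesssim\|\varrho^\alpha\nabla y\|_{L^2(D)} .
\]
Second, $\|\varrho^\beta\phi\|_{H^1(D)}\lesssim|\phi|_\beta$ for all $\phi\in H^1(D)$. By the trace inequality, the two lower order terms of $a_D(\phi,v)$ are therefore bounded by $Cc_0|\phi|_\alpha|v|_{-\alpha}$. The principal term is bounded by $\Lambda|\phi|_\alpha|v|_{-\alpha}$.

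Now take $v=I_h(\varrho^{2\alpha}y)\in V_h^0(D)$. Since $|\nabla\varrho^{2\alpha}|\le2\alpha\varrho^{2\alpha-1}$, estimate \eqref{eq:comm} gives
\[
|v|_{-\alpha}\lesssim|y|_\alpha,\qquad\|\varrho^{-\alpha}(\nabla v-\varrho^{2\alpha}\nabla y)\|_{L^2(D)}\lesssim\alpha|y|_\alpha .
\]
Consequently
\[
\Re a_D(y,v)\ge\Lambda^{-1}\|\varrho^\alpha\nabla y\|^2_{L^2(D)}-C(\alpha+c_0)|y|_\alpha^2\gtrsim|y|_\alpha^2
\]
for small $\alpha$ and $c_0$. By \eqref{eq:y}, $|y|_\alpha\lesssim|g|_\alpha$, and hence $|u-P_\ell u|_\alpha\lesssim r^\alpha\|u\|_{H,D}$. The claim follows because $\Delta\le\varrho\le3$ in $D_i^{\delta-\Delta}$.
\end{proof}

\subsection{Approximation for most overlap widths}\label{sec:most}

Fix $i$. We equip $Y:=V_h(\omega_i)$ with $\|\cdot\|_{H,\omega_i}$ and each $V^\partial(D)$ with $\|\cdot\|_{H,D}$. Let $\mathsf R_t:V^\partial(D_{i,t})\to Y$ be the restriction, and let $s_1\ge s_2\ge\cdots$ denote singular values.

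The next lemma bounds the Kolmogorov widths of the local solutions. This exponent was conjectured in \cite{MASZ}; see \cite{HMP} for recent work on the continuous problem. We claim no novelty for it, and we include a proof because we need the discrete form.

\begin{lemma}\label{lem:width}
We have $s_m(\mathsf R_0)\le C\exp(-cm^{1/(d-1)})$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Let $j\ge0$ satisfy $2^j\le H/h$. Factor $\mathsf R_0$ through the boxes of widths $H/4-t\Delta_j$, $0\le t\le T_j$, all of which contain $\omega_i$. Every factor has norm at most one. By Lemma~\ref{lem:step}, each of the first $T_j$ factors lies within $\frac12$ of an operator of rank at most $N_j$, where $N_j\simeq2^{j(d-1)}$. So the product of its $2N_j$ largest singular values is at most $2^{-N_j}$.

The product of the $m$ largest singular values is submultiplicative \cite[Theorem 3.3.4]{HJ}. Hence $s_{2N_j}(\mathsf R_0)^{2N_j}\le2^{-N_jT_j}$, that is, $s_{2N_j}(\mathsf R_0)\le2^{-T_j/2}$. Since $T_j+1\simeq2^j$, monotonicity in $m$ proves the claim for all $m\le\dim V^\partial(D_{i,0})\lesssim(H/h)^{d-1}$. For larger $m$ the singular value is zero.
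\end{proof}

The main step is an inequality for matrices. For a positive semidefinite operator $G$ and $\theta>0$, define
\[
\Phi_0(G;\theta):=\tr\big(G(G+\theta I)^{-1}\big),\qquad
\Phi_r(G;\theta):=\int_0^\infty\frac{x^{r-1}}{(r-1)!}\,\Phi_0(G;\theta e^x)\dd x\quad(r\ge1).
\]
The quantity $\Phi_0$ is a smoothed count of the eigenvalues above $\theta$. Direct integration gives
\begin{equation}\label{eq:phi}
\Phi_1(G;\theta)=\log\det(I+G/\theta),\qquad\Phi_{r+1}(G;\theta)=\int_0^\infty\Phi_r(G;\theta e^x)\dd x\quad(r\ge0).
\end{equation}

\begin{proposition}[Determinant inequality]\label{prop:det}
Let $G_0\ge G_1\ge\dots\ge G_T\ge0$ be operators on a finite-dimensional Hilbert space. Let $Y_1,\dots,Y_T$ be subspaces such that
\begin{equation}\label{eq:quarter}
(G_ty,y)\le\tfrac14(G_{t-1}y,y)\qquad\forall y\perp Y_t .
\end{equation}
For $\bt\subset\{1,\dots,T\}$, let $\Pi_\bt$ be the orthogonal projection onto $(\sum_{t\in\bt}Y_t)^\perp$. Then, for all $q\ge1$ and $\theta>0$,
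\[
\sum_{\#\bt=q}\Phi_0\big(\Pi_\bt G_{\max\bt}\Pi_\bt;\theta\big)\le\Phi_q(G_0;\theta).
\]
\end{proposition}

\begin{proof}
We use the conventions $\Pi_\emptyset=I$ and $\max\emptyset=0$. Fix $\bt$ and $t>\max\bt$, and write $\Pi=\Pi_\bt$ and $\Pi'=\Pi_{\bt\cup\{t\}}$. We claim that
\begin{equation}\label{eq:drop}
\Phi_r(\Pi'G_t\Pi';\theta)\le\Phi_{r+1}(\Pi G_{t-1}\Pi;\theta)-\Phi_{r+1}(\Pi G_t\Pi;\theta)\qquad\forall r\ge0,\ \theta>0 .
\end{equation}
By \eqref{eq:phi} it suffices to treat $r=0$. Put $X_1=\Pi G_{t-1}\Pi+\theta I$ and $X_2=\Pi G_t\Pi+\theta I$, so that $X_1\ge X_2>0$. Let $X_1'$ and $X_2'$ be their compressions to the range of $\Pi'$.

The ratio $\det X_j/\det X_j'$ is the determinant of a Schur complement. Its quadratic form is $y\mapsto\min_z(X_j(y+z),y+z)$, with $z$ in the range of $\Pi'$, and this is monotone in $X_j$. Hence $\det X_1/\det X_2\ge\det X_1'/\det X_2'$.

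Let $\lambda_m$ be the eigenvalues of $\Pi'G_t\Pi'$ on the range of $\Pi'$. By \eqref{eq:quarter}, $X_1'\ge4\Pi'G_t\Pi'+\theta I$ there. Therefore
\[
\log\frac{\det X_1}{\det X_2}\ge\sum_m\log\frac{4\lambda_m+\theta}{\lambda_m+\theta}\ge\sum_m\frac{\lambda_m}{\lambda_m+\theta},
\]
where we used $\log(1+3x)\ge x$ on $[0,1]$. This is \eqref{eq:drop} for $r=0$.

The right side of \eqref{eq:drop} telescopes in $t$, and $\Phi_{r+1}\ge0$. Thus
\[
\sum_{t>\max\bt}\Phi_r\big(\Pi_{\bt\cup\{t\}}G_t\Pi_{\bt\cup\{t\}};\theta\big)\le\Phi_{r+1}\big(\Pi_\bt G_{\max\bt}\Pi_\bt;\theta\big).
\]
Apply this with $r=0,1,\dots,q-1$, each time summing over the largest remaining element of the set.
\end{proof}

\begin{theorem}[Superalgebraic approximation for most widths]\label{thm:most}
Let Assumptions~\ref{ass:medium} and~\ref{ass:res} hold, let $2^\ell\le H/h$, and fix $i$. Consider the subsets $\bt$ of $\{1,\dots,T_\ell\}$ with $q\ge1$ elements.
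\begin{itemize}
\item[(i)] Every such set satisfies $\varepsilon_i(\bt)\le2^{-q}$.
\item[(ii)] For every $L\ge q$,
\[
\#\{\bt:\varepsilon_i(\bt)>e^{-L}\}\lesssim L^{d-1}\frac{(2L)^q}{q!}.
\]
In particular, at most $CL^d$ single widths have accuracy worse than $e^{-L}$.
\item[(iii)] There is $C_2=C_2(\Lambda)$ such that, if $L\ge q$ and $2^\ell\ge C_2L^{1+(d-1)/q}$, then $T_\ell\ge2q$ and at least half of the sets satisfy $\varepsilon_i(\bt)\le e^{-L}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $G_t=\mathsf R_t\mathsf R_t^*$ and $Y_t=W_\ell(D_{i,t})|_{\omega_i}$. Restrictions have norm at most one, so $I\ge G_0\ge G_1\ge\cdots$. For $y\perp Y_t$ and $u\in V^\partial(D_{i,t})$, Lemma~\ref{lem:step} gives
\[
|(y,\mathsf R_tu)|=\big|\big(y,\mathsf R_{t-1}((u-P_\ell u)|_{D_{i,t-1}})\big)\big|\le\tfrac12\|\mathsf R_{t-1}^*y\|\,\|u\|_{H,D_{i,t}} .
\]
So $\|\mathsf R_t^*y\|\le\frac12\|\mathsf R_{t-1}^*y\|$, which is \eqref{eq:quarter}. Moreover,
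\[
\varepsilon_i(\bt)^2=\|\Pi_\bt\mathsf R_{\max\bt}\|^2=\|\Pi_\bt G_{\max\bt}\Pi_\bt\| .
\]
For $y$ in the range of $\Pi_\bt$, the sequence $(G_ty,y)$ is nonincreasing and drops by a factor of at least four at each $t\in\bt$. This proves (i).

For (ii), take $\theta=e^{-2L}$. A set with $\varepsilon_i(\bt)>e^{-L}$ contributes at least $\frac12$ to the sum in Proposition~\ref{prop:det}. So there are at most $2\Phi_q(G_0;\theta)$ such sets. By Lemma~\ref{lem:width},
\[
\Phi_0(G_0;\theta)\le\sum_m\min\{1,e^{2L}s_m(\mathsf R_0)^2\}\lesssim L^{d-1},\qquad\tr G_0\lesssim1 .
\]
Hence $\Phi_0(G_0;\theta e^x)\lesssim L^{d-1}\min\{1,e^{2L-x}\}$ for $x\ge0$. Since $q\le L$,
\[
\int_0^\infty\frac{x^{q-1}}{(q-1)!}\min\{1,e^{2L-x}\}\dd x=\sum_{r=0}^q\frac{(2L)^r}{r!}\le2\,\frac{(2L)^q}{q!}.
\]
This proves (ii).

For (iii), a large $C_2$ ensures $T_\ell\ge2q$ and $T_\ell\simeq2^\ell$. There are then at least $(T_\ell/2)^q/q!$ sets. By (ii), the proportion of bad ones is at most $CL^{d-1}(4L/T_\ell)^q$. This is at most $\frac12$ if $C_2$ is large.
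\end{proof}

\begin{remark}
Part (i) is the iteration over nested domains of \cite{BL}. The new statements are (ii) and (iii), which need only one or a few widths. For $q=1$ and $2^\ell\ge C_2$, at least half of the widths have accuracy $\exp(-c2^{\ell/d})$. For $q=\lceil\log L\rceil$, accuracy $e^{-L}$ is reached with $O(L^{d-1}\log L)$ functions. For the continuous Laplacian, any space of that accuracy has dimension at least of order $L^{d-1}$. Indeed, the harmonic polynomials of degree at most $cL$ form a space of this dimension, and restriction to $\omega_i$ reduces their norm by a factor smaller than $e^{L}$.
\end{remark}

\begin{lemma}[Reliability of the selection]\label{lem:alg}
There is $C_3$ such that the following holds. Let $e^L\ge C_3h^{-d}$, $1\le q\le L$ and
\begin{equation}\label{eq:level}
C_3L^{1+(d-1)/q}\le2^\ell\le H/h .
\end{equation}
Then Algorithm~\ref{alg} makes at most four trials per subdomain on average. With probability at least $1-e^{-L}$, it returns sets with $\varepsilon_i(\bt_i)\le e^{-L}$ for all $i$.
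\end{lemma}

\begin{proof}
Rescale the subdomain so that $K_i$ has side one; the threshold in the test becomes $e^{-2L}$. Put $m=(H/h)^{d-1}$. There are $O(m)$ nodes on the artificial boundary. By \eqref{eq:dir} and the trace inequality, the extension $u$ of a vector $g$ of nodal values satisfies $m^{-1/2}|g|\lesssim\|u\|_{H^1}\lesssim|g|$. The test computes $\|Xg\|$, where $Xg:=\Pi_\bt\mathsf R_{\max\bt}u$. Thus
\[
m^{-1/2}\varepsilon_i(\bt)\lesssim\|X\|\lesssim\varepsilon_i(\bt).
\]

By Theorem~\ref{thm:most}(iii), applied with $3L$, a draw has $\varepsilon_i(\bt)\le e^{-3L}$ with probability at least $\frac12$. In that case $\mathbb E\|Xg\|^2\lesssim me^{-6L}$. By Markov's inequality, the draw is then rejected with probability at most $Cme^{-2L}\le\frac12$. So each trial ends the loop with probability at least $\frac14$.

Now suppose that $\varepsilon_i(\bt)>e^{-L}$. We have $\|Xg\|\ge\|X\|\,|g_1|$, where $g_1$ is the component of $g$ along a leading right singular vector of $X$. Since $\mathbb P(|g_1|\le x)\le x^2$, the draw is accepted with probability at most $Cme^{-2L}$. Summing over trials and subdomains bounds the probability of failure by $4CNme^{-2L}\le4Ch^{-d}e^{-2L}\le e^{-L}$.
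\end{proof}

\subsection{Contractive property of $I-\Bh A$}

\begin{lemma}[Stability of the coarse problem]\label{lem:coarse}
Let Assumptions~\ref{ass:medium}--\ref{ass:res} hold, and let $\varepsilon:=\max_i\varepsilon_i(\bt_i)$ satisfy $\varepsilon S\le c_0kH$. Then $A_0$ is invertible and $\|A_0^{-1}\|\lesssim S$.
\end{lemma}

\begin{proof}
Let $v\in V_{h,0}$, and let $z\in V_h$ solve $a(z,y)=2\Lambda k^2(v,y)_{L^2(\Omega)}$ for all $y\in V_h$. Then $\|z\|_V\lesssim S\|v\|_V$, and \eqref{eq:garding} gives $\Re a(v+z,v)\ge\Lambda^{-1}\|v\|_V^2$.

Let $z_i\in V_h^0(\Omega_i)$ solve the same equation for all $y\in V_h^0(\Omega_i)$. By \eqref{eq:dir}, $\|z_i\|_{H,\Omega_i}\lesssim k^2H\|v\|_{L^2(\Omega_i)}$. Since $z-z_i\in V^\partial(\Omega_i)$, there is $y_i\in W_{i,\bt_i}$ with $\|z-z_i-y_i\|_{H,\omega_i}\le\varepsilon\|z-z_i\|_{H,\Omega_i}$. Put $z_0=\sum_iI_h(\chi_iy_i)\in V_{h,0}$. By \eqref{eq:glue},
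\[
\|z-z_0\|_V\lesssim\big(kH+\varepsilon S(kH)^{-1}\big)\|v\|_V\le2c_0\|v\|_V .
\]
For small $c_0$ we obtain $\Re a(v+z_0,v)\ge(2\Lambda)^{-1}\|v\|_V^2$, while $\|v+z_0\|_V\lesssim S\|v\|_V$. So the adjoint of $A_0$ is bounded below by $c/S$. As $V_{h,0}$ is finite-dimensional, the same is true of $A_0$.
\end{proof}

\begin{theorem}[Contractivity in rough media]\label{thm:contraction}
Let Assumptions~\ref{ass:medium}--\ref{ass:res} hold and let $0<\rho<1$. For a sufficiently large constant $C_4$, put
\[
L:=\log\big(C_4S(kH)^{-2}h^{-d}\rho^{-1}\big).
\]
If $\varepsilon_i(\bt_i)\le e^{-L}$ for all $i$, then $A_0$ is invertible and
\[
\|I-\Bh A\|\le\rho .
\]
The hypothesis on the sets $\bt_i$ can be met in two ways.
\begin{itemize}
\item[(a)] If $1\le q\le L$ and \eqref{eq:level} holds, then at least half of the $q$-element sets satisfy it in each subdomain. Algorithm~\ref{alg} returns such sets for all subdomains with probability at least $1-e^{-L}$.
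\item[(b)] If $q=\lceil2L\rceil$ and $C_4L\le2^\ell\le H/h$, then every choice of the sets satisfies it.
\end{itemize}
\end{theorem}

\begin{proof}
For large $C_4$, Lemma~\ref{lem:coarse} applies and gives $\|I-Q_0\|\lesssim S$. Let $v\in V_h$. By Lemma~\ref{lem:ras}, $v-Q_iv\in V^\partial(\Omega_i)$. Let $y_i\in W_{i,\bt_i}$ be its best approximation on $\omega_i$. Since $I-Q_0$ annihilates $V_{h,0}$, we may subtract $y_i$ from $v-Q_iv$ in \eqref{eq:error}. Then \eqref{eq:glue} and Lemma~\ref{lem:ras} give
\[
\|(I-\Bh A)v\|_V\lesssim Se^{-L}(kH)^{-2}(H/h)^{1/2}\|v\|_V\le C_4^{-1}\rho\|v\|_V .
\]
This proves the contraction. Part (a) follows from Theorem~\ref{thm:most}(iii) and Lemma~\ref{lem:alg}. In case (b) we have $T_\ell\ge q$ and $2^{-q}\le e^{-L}$, so Theorem~\ref{thm:most}(i) applies.
\end{proof}

\begin{corollary}[Dimension of the coarse space]\label{cor:dim}
Suppose in addition that $H\simeq k^{-1}$, that $k\ge3$, and that $S$, $h^{-1}$ and $\rho^{-1}$ are bounded by a fixed power of $k$. Then $\|I-\Bh A\|\le\rho$ is achieved by each row of the following table. The constants also depend on that power and on the lower bound for $kH$.
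\begin{center}
\begin{tabular}{llll}
\toprule
widths per subdomain & choice of widths & $2^\ell$ & $\dim V_{h,0}$\\
\midrule
$1$ & as in (a) & $O(\log^dk)$ & $O(k^d\log^{d(d-1)}k)$\\
$O(\log\log k)$ & as in (a) & $O(\log k)$ & $O(k^d\log^{d-1}k\,\log\log k)$\\
$O(\log k)$ & arbitrary & $O(\log k)$ & $O(k^d\log^dk)$\\
\bottomrule
\end{tabular}
\end{center}
If the required $2^\ell$ exceeds $H/h$, one uses all boundary unknowns of a single width instead.
\end{corollary}

\begin{proof}
Here $L\simeq\log k$. Take $q=1$, $q=\lceil\log L\rceil$ or $q=\lceil2L\rceil$, choose the smallest level allowed by Theorem~\ref{thm:contraction}, and use \eqref{eq:coarse}. With all boundary unknowns the local error is zero, and the local dimension is $O((H/h)^{d-1})$. In the exceptional case this lies within the stated bound.
\end{proof}

\section{A three-dimensional counterexample}\label{sec:counter}

We now let $d=3$ and show that bad widths do occur. We construct a source near the center of a subdomain whose Dirichlet solution has a sizable boundary flux that is orthogonal to the edge space. By Green's formula, this source annihilates the local multiscale space, but not the space of all local solutions.

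\subsection{Solutions with a prescribed boundary flux}

In this subsection the coordinates are $(x,y,z)$ and all functions are real. Hidden constants may depend on an integer $M\ge2$, which is later chosen in terms of $\eta$. The first lemma is a mode exchange of Pli\'s--Miller type \cite{Plis,Miller,Filonov}. What matters for us is that its loss factor $\nu$ does not depend on $M$.

\begin{lemma}[Exchange of two modes]\label{lem:block}
There are absolute constants $T\ge4$ and $\nu\in(0,1)$ with the following property. For each $M\ge2$ there exist, on $\mathbb R^2\times[0,T+1]$, a function $W=f(z)\cos x+g(z)\cos y$ and a weakly divergence-free field $J$. The functions $f$ and $g$ are continuous, and smooth on $[0,T]$ and on $[T,T+1]$. Moreover:
\begin{itemize}
\item[(i)] $-J\cdot\nabla W\gtrsim|\nabla W|^2$ and $|J|\lesssim|\nabla W|$;
\item[(ii)] $J_1=0$ where $\sin x=0$, and $J_2=0$ where $\sin y=0$;
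\item[(iii)] $(W,J_3)=(\cos x,2\cos x)$ at $z=0$, and $(W,J_3)=(\nu M^{-1}\cos y,2\nu\cos y)$ at $z=T+1$;
\item[(iv)] $|\nabla W|\gtrsim1$ if $z\notin[1,T]$, and also if $|\sin x|\ge\frac12$ and $|\sin y|\ge\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
The fields
\[
U_1=(2\sin x\sin^2y,\ \cos x\sin y\cos y,\ 0),\qquad U_2=(\cos y\sin x\cos x,\ 2\sin y\sin^2x,\ 0)
\]
satisfy $\dv U_1=\cos x$, $\dv U_2=\cos y$, $|U_1|\le2|\sin y|$ and $|U_2|\le2|\sin x|$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. For $0\le z\le T$, put $f=e^{-2z}\zeta(T-z)$, $g=\epsilon_0e^{-z}\zeta(z)$ and
\[
J=(4f\sin x,\ g\sin y,\ -\partial_zW)+(f''-4f)U_1+(g''-g)U_2 .
\]
Then $\dv J=0$.

The function $g''-g$ is $O(\epsilon_0)$ and is supported in $[1,2]$, where $f=e^{-2z}$. Fix $\epsilon_0\in(0,1)$ so that $|g''-g|\le f/8$. The function $f''-4f$ is $O(e^{-2T})$ and is supported in $[T-2,T-1]$, where $g=\epsilon_0e^{-z}$. Fix $T\ge4$ so that $|f''-4f|\le g/8$. The last two terms of $J$ then have total length at most $\frac12|\nabla W|$. The first term has length at most $4|\nabla W|$, and its scalar product with $-\nabla W$ is at least $|\nabla W|^2$. This gives (i) on $[0,T]$.

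Put $\nu=\epsilon_0e^{-T}/4$, so that $W=J_3=4\nu\cos y$ at $z=T$. On $[T,T+1]$ let $f=0$, let $g$ decrease linearly from $4\nu$ to $\nu/M$, and let $G$ decrease linearly from $4\nu$ to $2\nu$. The field $J=(0,-G'\sin y,G\cos y)$ is divergence free, and $J_3$ is continuous across $z=T$. Also
\[
-J\cdot\nabla W=-G'g\sin^2y-Gg'\cos^2y\simeq1,
\]
which gives (i) on $[T,T+1]$.

Properties (ii) and (iii) can be read from the formulas. For $z\notin[1,T]$, the function $W$ is a single mode whose amplitude and its derivative stay away from zero. For all $z$ we have $f+g\gtrsim1$. These two facts give (iv).
\end{proof}

\begin{lemma}[Steering the flux]\label{lem:cascade}
Let $p\ge2$ be even, $\lambda=M^p$ and $Q=(0,\pi)^2$. There are numbers $Z\simeq1$ and $\tau\simeq\nu^p$, and a Lipschitz function $w$ on $\overline Q\times[0,Z]$, with the following properties.
\begin{itemize}
\item[(i)] We have $w=\cos x$ at $z=0$, $w=0$ at $z=Z$, and $|\nabla w|\lesssim1$. The domain consists of layers $j=0,\dots,p$ of thickness $\simeq M^{-j}$. In layer $j$, the function $w$ is smooth off one horizontal plane, with $|\nabla^2w|\lesssim M^j$.
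\item[(ii)] Let $0\le\kappa\le1$ and $\|\psi\|_{L^\infty(Q)}\le2$, and put $\phi=2\tau\psi\cos^2\lambda x$. There is a symmetric matrix field $\hat\sigma_\psi\simeq I$, depending continuously on $\psi$ in the $L^\infty$ norms, such that for all $v\in H^1(Q\times(0,Z))$,
\begin{equation}\label{eq:green}
\begin{aligned}
\int_{Q\times(0,Z)}\big(\hat\sigma_\psi\nabla w\cdot\nabla v-\kappa^2wv\big)
={}&\int_Q(2\cos x+\phi)\,v(\cdot,0)\\
&-\int_Q(\nu^p\cos\lambda x+\phi)\,v(\cdot,Z).
\end{aligned}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We construct $w$ and a current $\mathcal J=\mathcal J^1+\mathcal J^2+\mathcal J^3$, and then read off the coefficient.

\emph{Step 1: the cascade.} For $0\le j<p$, layer $j$ starts at $z_j$ and has thickness $(T+1)M^{-j}$, with $z_0=0$. For even $j$ put
\[
w=\nu^jM^{-j}W,\qquad\mathcal J^1=\nu^j(J_1,M^{-1}J_2,J_3),
\]
where $W$ and $J$ are evaluated at $(M^jx,M^{j+1}y,M^j(z-z_j))$. For odd $j$, exchange the roles of $x$ and $y$. The last layer has thickness $\lambda^{-1}$ and ends at $Z$. With $s=\lambda(Z-z)$, put there
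\[
w=\nu^p\lambda^{-1}s\cos\lambda x,\qquad\mathcal J^1=\nu^p\big(2s\sin\lambda x,\ 0,\ (1+s^2)\cos\lambda x\big).
\]
By Lemma~\ref{lem:block}(iii), both $w$ and $\mathcal J^1_3$ are continuous across the interfaces. So (i) holds and $\mathcal J^1$ is weakly divergence free. Its lateral flux vanishes by Lemma~\ref{lem:block}(ii). Its third component is $2\cos x$ at $z=0$ and $\nu^p\cos\lambda x$ at $z=Z$. Finally,
\begin{equation}\label{eq:acute}
-\mathcal J^1\cdot\nabla w\gtrsim|\nabla w|^2,\qquad|\mathcal J^1|\lesssim|\nabla w| ,
\end{equation}
by Lemma~\ref{lem:block}(i) in the layers $j<p$ and by inspection in the last layer.

\emph{Step 2: the mass term.} In each layer, $w$ is a combination of $\cos\lambda_1x$ and $\cos\lambda_2y$ with integers $\lambda_1,\lambda_2\ge1$. Put $\mathcal J^2=-\kappa^2(\lambda_1^{-2}\partial_xw,\lambda_2^{-2}\partial_yw,0)$. Then $\dv\mathcal J^2=\kappa^2w$, and $\mathcal J^2$ has no boundary flux. Also $-\mathcal J^2\cdot\nabla w\ge0$ and $|\mathcal J^2|\le|\nabla w|$.

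\emph{Step 3: an extra current that avoids the critical points of $w$.} In layer $j<p$, the zeros of $\sin\lambda_1x$ and $\sin\lambda_2y$ divide $Q$ into rectangles. For $\xi\in Q$, let $\xi_c$ be the center of its rectangle. Let $\vartheta$ be the piecewise linear function of $M^j(z-z_j)$ with the values $1,\frac12,\frac12,1$ at $0,1,T,T+1$. Consider the paths
\[
\Gamma_\xi(z)=\big(\xi_c+\vartheta(\xi-\xi_c),\,z\big).
\]
In the last layer take $\vartheta=1$, so that the paths are vertical. The pieces join to form a Lipschitz path from $(\xi,0)$ to $(\xi,Z)$, with $|\Gamma_\xi'|\lesssim1$. Define $\mathcal J^3(\Gamma_\xi(z))=\vartheta^{-2}\phi(\xi)\Gamma_\xi'(z)$, and $\mathcal J^3=0$ off the paths. The map $(\xi,z)\mapsto\Gamma_\xi(z)$ is injective up to a null set and has Jacobian $\vartheta^2$. Hence, for smooth $v$,
\[
\int\mathcal J^3\cdot\nabla v=\int_Q\phi(\xi)\big(v(\xi,Z)-v(\xi,0)\big)\dd\xi .
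\]
In layer $j<p$ we have $|\mathcal J^3|\lesssim\tau$, while Lemma~\ref{lem:block}(iv) gives $|\nabla w|\gtrsim\nu^j\ge\nu^p$ on the paths. In the last layer, $|\mathcal J^3|\le4\tau|\cos\lambda x|\le4\tau\nu^{-p}|\nabla w|$. Take $\tau=c\nu^p$ with $c$ small. Then \eqref{eq:acute} holds for the total current $\mathcal J$.

\emph{Step 4: the coefficient.} The gradient of $w$ is nonzero almost everywhere. Put
\[
\hat\sigma_\psi=I-\frac{\nabla w\otimes\nabla w}{|\nabla w|^2}+\frac{\mathcal J\otimes\mathcal J}{-\mathcal J\cdot\nabla w}.
\]
This matrix is positive semidefinite and bounded. Its determinant is $-\mathcal J\cdot\nabla w/|\nabla w|^2\gtrsim1$, so $\hat\sigma_\psi\simeq I$. It is continuous in $\psi$, because $\psi\mapsto\mathcal J/|\nabla w|$ is a bounded affine map on $L^\infty$. Since $\hat\sigma_\psi\nabla w=-\mathcal J$, Steps 1--3 and density give \eqref{eq:green}.
\end{proof}

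\subsection{Lower bounds for a prescribed overlap width}

Fix a cell $K_i$ that does not touch $\partial\Omega$, and any width $\delta\in[H/4,3H/8]\cap h\mathbb N$. Rescale so that $\Omega_i=D_i^\delta$ becomes $D=(-1,1)^3$. The wavenumber becomes $\kappa\le kH$, the mesh size becomes $\hat h\simeq h/H$, and the local norms are equivalent to the $H^1$ norm up to a common factor. We write $\|\cdot\|$ for the norm of $H^1(D)$. On every fine cell that meets the cube $D_0=(-\frac13,\frac13)^3$, we have $\chi_i=1$ and all other $\chi_j$ vanish.

We say that a real space $E$ of finite element traces on $\partial D$ has \emph{bandwidth} $b$ if
\begin{equation}\label{eq:band}
\dim E\le b^2,\qquad\|\nabla e\|_{L^r(\partial D)}\le b\|e\|_{L^r(\partial D)}\quad\forall e\in E,\ r\in\{2,\infty\},
\end{equation}
where the gradient is tangential. The real functions in $E_\ell(D)$ form a space of bandwidth $b$ for every $b\ge C2^\ell$. Let $u_e\in V^\partial(D)$ be the extension of a trace $e$, and let $W_E$ be the complex span of $\{u_e:e\in E\}$.

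\begin{proposition}[A source that the coarse space cannot see]\label{prop:source}
For $0<\eta\le\frac18$ there are $\Lambda\ge2$ and $b_0$ with the following property. Let $0\le kH\le c_0$, let $b_0\le b\le(H/h)^{1/4}$, and let $E$ have bandwidth $b$. Then there exist real coefficients on $D$ satisfying Assumption~\ref{ass:medium}, a linear functional $F$, a number $\tau_0\gtrsim b^{-\eta}$, and a real finite element trace $\psi_0$ supported inside the top face of $D$, such that
\begin{gather}
\|\psi_0\|_{L^\infty(\partial D)}=1,\qquad\|\psi_0\|_{L^2(\partial D)}\simeq1,\qquad\|\nabla\psi_0\|_{L^\infty(\partial D)}\lesssim b,\label{eq:psi0}\\
|F(v)|\lesssim\|v\|_{H^1(D_0)}\quad\forall v\in H^1(D),\qquad F=0\ \text{ on }W_E,\label{eq:F1}\\
\Big|F(u)-\tau_0\int_{\partial D}\psi_0u\dd s\Big|\lesssim\tau_0b^{-5/4}\|u\|\qquad\forall u\in V^\partial(D).\label{eq:F2}
\end{gather}
\end{proposition}

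\begin{proof}
Choose $M$ so large that $\nu\ge M^{-\eta/4}$. Choose an even $p$ with $b^4\le\lambda=M^p\le M^2b^4$. Then $\tau\gtrsim b^{-\eta}$ in Lemma~\ref{lem:cascade}, and $\hat h\lesssim\lambda^{-1}$.

\emph{Step 1: transfer to the cube.} Fix a piecewise affine homeomorphism $\varphi_+$ from $\overline Q$ onto the upper half of $\partial D$. Let $\varphi_-$ be its mirror image in the horizontal midplane. These two maps give coordinates $(x,y)$ on each half of $\partial D$. They carry Lebesgue measure to a measure $\mu$ on $\partial D$ with piecewise constant positive density. The maps
\[
\Psi_\pm(\xi,z)=\Big(\frac13+\frac{2z}{3Z}\Big)\varphi_\pm(\xi)
\]
parametrize the two halves of the shell $\overline D\setminus D_0$. They are bi-Lipschitz and piecewise smooth, with uniform bounds.

Given $\psi$ on $\partial D$ with $|\psi|\le2$, apply Lemma~\ref{lem:cascade} to $\psi\circ\varphi_\pm$, and set
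\[
\sigma\circ\Psi_\pm=\frac{\Psi_\pm'\,\hat\sigma_{\psi\circ\varphi_\pm}\,(\Psi_\pm')^T}{|\det\Psi_\pm'|},\qquad n\circ\Psi_\pm=\frac1{|\det\Psi_\pm'|}.
\]
In $D_0$ put $\sigma=I$ and $n=1$. These coefficients satisfy Assumption~\ref{ass:medium} with a contrast $\Lambda$ that depends only on $M$.

Transfer $w$ to both halves of the shell. The two copies agree on the midplane. Extend $w$ to $D_0$ by $w(s\varphi_\pm(x,y))=(6s-1)_+\cos x$ for $0\le s\le\frac13$. Then $w$ is Lipschitz in $D$, vanishes on $\partial D$ and does not depend on $\psi$. By \eqref{eq:green}, for all $v\in H^1(D)$,
\begin{equation}\label{eq:green2}
a_D(v,w)=F_\psi(v)-\int_{\partial D}(\nu^p\cos\lambda x+\phi)v\dd\mu,
\end{equation}
where
\[
F_\psi(v):=a_{D_0}(v,w)+\int_{\partial D}(2\cos x+\phi)\,v(\cdot/3)\dd\mu .
\]
The trace inequality gives $|F_\psi(v)|\lesssim\|v\|_{H^1(D_0)}$.

\emph{Step 2: the discrete flux.} Let $u\in V^\partial(D)$. Then $a_D(u,I_hw)=0$. Since $\phi=\tau\psi(1+\cos2\lambda x)$, identity \eqref{eq:green2} gives
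\begin{equation}\label{eq:rem}
F_\psi(u)=\tau\int_{\partial D}\psi u\dd\mu+\mathcal R_\psi(u),
\end{equation}
with the remainder
\[
\mathcal R_\psi(u):=a_D(u,w-I_hw)+\int_{\partial D}(\nu^p\cos\lambda x+\tau\psi\cos2\lambda x)u\dd\mu .
\]
The function $w$ is smooth off $O(p)$ plane polygons. The fine cells that meet them have total volume $O(p\hat h)$, and there we use $|\nabla w|\lesssim1$. On the other cells we use the bound on $\nabla^2w$. This gives
\[
\|w-I_hw\|^2\lesssim p\hat h+\sum_{j\le p}(\hat hM^j)^2M^{-j}\lesssim\lambda^{-1}\log\lambda .
\]

Now suppose that $|\nabla\psi|\lesssim b$. On each copy of $Q$, the trace of $u$ lies in $H^{1/2}$ with norm $\lesssim\|u\|$. Mollification at scale $\lambda^{-1}$ splits it into $u_1+u_2$ with
\[
\|u_1\|_{L^2}+\lambda^{-1/2}\|\nabla u_1\|_{L^2}+\lambda^{1/2}\|u_2\|_{L^2}\lesssim\|u\| .
\]
We estimate the terms with $u_2$ directly and integrate the terms with $u_1$ by parts in $x$. There are no boundary terms, because $\lambda$ is an integer. So the integral in $\mathcal R_\psi(u)$ is bounded by $C(\lambda^{-1/2}+b\lambda^{-1})\|u\|$. Since $\tau\gtrsim b^{-1/8}$, we conclude that
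\begin{equation}\label{eq:small}
|\mathcal R_\psi(u)|\lesssim b^{-2}(\log b)^{1/2}\|u\|\lesssim\tau b^{-7/4}\|u\| .
\end{equation}

\emph{Step 3: the target flux.} Fix a square inside the top face on which $\mu$ has a constant density $\mu_0$. Let $m=\lceil b^2\rceil$. Place in this square $2m$ bilinear hat functions of height one and width $\simeq b^{-1}$, aligned with the fine grid and with disjoint supports. Consider the coefficient vectors in $[-1,1]^{2m}$ for which the combination of these hats is orthogonal to $E$ in $L^2(\mu)$. They form a nonempty polytope defined by at most $m$ linear equations. At a vertex, at least $m$ coefficients equal $\pm1$. The corresponding combination $\psi_0$ satisfies \eqref{eq:psi0}.

\emph{Step 4: exact orthogonality.} For $e\in E$ we have
\begin{equation}\label{eq:inv}
\|e\|_{L^\infty(\partial D)}\lesssim b\|e\|_{L^2(\partial D)},\qquad\|u_e\|\lesssim\|e\|_{H^{1/2}(\partial D)}\lesssim b^{1/2}\|e\|_{L^2(\partial D)} .
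\end{equation}
The first bound holds because, by \eqref{eq:band}, $|e|$ exceeds half of its maximum on an area $\gtrsim b^{-2}$. The second follows from the stable discrete lifting of traces \cite{SZ}, coercivity \eqref{eq:dir}, and interpolation. It is uniform in $\psi$.

Let $\mathcal B=\{e\in E:\|e\|_{L^\infty}\le1\}$. For $e\in\mathcal B$, use the medium of $\psi=\psi_0+e$, which satisfies $|\psi|\le2$ and $|\nabla\psi|\lesssim b$. Define $\mathcal N(e)\in E$ by
\[
\tau\int_{\partial D}\mathcal N(e)\,e'\dd\mu=-\mathcal R_\psi(u_{e'})\qquad\forall e'\in E .
\]
Here $u_{e'}$ is computed in the same medium, and it is real. The map $\mathcal N$ is continuous, because the coefficients depend continuously on $\psi$. By \eqref{eq:small} and \eqref{eq:inv},
\[
\|\mathcal N(e)\|_{L^2(\partial D)}\lesssim b^{-5/4},\qquad\|\mathcal N(e)\|_{L^\infty(\partial D)}\lesssim b^{-1/4}.
\]
For large $b_0$, the map $\mathcal N$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $e$.

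Take the medium of $\psi=\psi_0+e$, and put $F=F_\psi$ and $\tau_0=\mu_0\tau$. For $e'\in E$, equation \eqref{eq:rem} and the fixed point property give $F(u_{e'})=\tau\int\psi_0e'\dd\mu=0$. This completes \eqref{eq:F1}. Finally, \eqref{eq:F2} follows from \eqref{eq:rem}, \eqref{eq:small} and $\|e\|_{L^2(\partial D)}\lesssim b^{-5/4}$.
\end{proof}

\begin{theorem}[Failure of a prescribed width]\label{thm:lower}
Let $d=3$ and $0<\eta\le\frac18$. There are a contrast $\Lambda=\Lambda(\eta)$ and a number $b_0$ such that the following holds. Fix an interior subdomain $\Omega_i$ as above, and a space $E$ of bandwidth $b$ with $b_0\le b\le(H/h)^{1/4}$. Let $0\le kH\le c_0$. Then there are real coefficients on $\Omega_i$, satisfying Assumption~\ref{ass:medium}, with these properties.
\begin{itemize}
\item[(i)] Some nonzero $u\in V^\partial(\Omega_i)$ satisfies
\[
\inf_{y\in W_E}\|u-y\|_{H,\omega_i}\gtrsim b^{-1/2-\eta}\|u\|_{H,\Omega_i}.
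\]
For the edge space, with $b\simeq2^\ell$, the local error is thus $\gtrsim2^{-(1/2+\eta)\ell}$.
\item[(ii)] Suppose also that $k\ge1$ and $kH\ge c_0/2$, and put $\sigma=I$ and $n=1-\ii/k$ outside $\Omega_i$. Use $W_E$ as the local space of $\Omega_i$, and any widths and local spaces for the other subdomains. Then $A$ and $A_0$ are invertible, $S\lesssim k$, and
\[
\|I-\Bh A\|\ge c\,(H/h)^{1/2}b^{-1-\eta}>1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We take the medium of Proposition~\ref{prop:source} and enlarge $b_0$ where needed.

(i) Let $u_0=u_{\psi_0}$. By \eqref{eq:psi0}, $\|u_0\|\lesssim b^{1/2}$. Then \eqref{eq:F2} gives $|F(u_0)|\gtrsim\tau_0$. For $y\in W_E$, \eqref{eq:F1} yields
\[
\|u_0-y\|_{H^1(D_0)}\gtrsim|F(u_0)|\gtrsim b^{-1/2-\eta}\|u_0\| .
\]
Since $D_0\subset\omega_i$, this proves (i).

(ii) We first check stability, in the original variables. We have $\Im a(v,v)\ge k\|v\|^2_{L^2(\Omega\setminus\Omega_i)}$. The Poincar\'e inequality on $D_i^{H/2}$ gives $\|v\|^2_{L^2(\Omega_i)}\lesssim H^2\|\nabla v\|^2_{L^2(\Omega)}+\|v\|^2_{L^2(\Omega\setminus\Omega_i)}$. For small $c_0$, these bounds and \eqref{eq:garding} imply $\|v\|_V^2\lesssim k|a(v,v)|$. So $A$ and $A_0$ are invertible and $S\lesssim k$.

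We return to the rescaled variables $(X',X_3)$, in which $\|\cdot\|_V$ is equivalent to the $H^1$ norm because $\kappa\simeq1$. Define
\[
v(X',X_3)=\psi_0(X')\big(\hat h-|X_3-1-\hat h|\big)_+ .
\]
This finite element function vanishes in $D$, and its $H^1$ norm is $\lesssim\hat h^{1/2}$. Put $u=-Q_iv$, which lies in $V^\partial(D)$ by Lemma~\ref{lem:ras}. For $y\in V_h(D)$, the supports of $v$ and $R_i^Ty$ overlap only in the slab $1<X_3<1+\hat h$. There $v=\psi_0(X')(X_3-1)$ and $R_i^Ty=y(X',1)\big(1-(X_3-1)/\hat h\big)$. Integrating in $X_3$, we find
\[
a_i(u,y)=\int_{\partial D}\psi_0\bar y\dd s-\frac{\hat h^2}6\int_{\partial D}\big(\nabla\psi_0\cdot\nabla\bar y-\kappa^2(1-\ii/k)\psi_0\bar y\big)\dd s .
\]
By the inverse and trace inequalities, the second term is bounded by $C\hat hb\|y\|\lesssim b^{-3}\|y\|$. The choice $y=u_0$ gives $\|u\|\gtrsim b^{-1/2}$. The choice $y=u$, together with \eqref{eq:imp}, then gives $|\int_{\partial D}\psi_0u\dd s|\gtrsim b^{-1/2}\|u\|$. By \eqref{eq:F2},
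\[
|F(u)|\gtrsim\tau_0b^{-1/2}\|u\|\gtrsim b^{-1-\eta}.
\]
In $D_0$, every function in $V_{h,0}$ coincides with an element of $W_E$. By \eqref{eq:error}, the function $(I-\Bh A)v$ therefore coincides in $D_0$ with $u-y$ for some $y\in W_E$. By \eqref{eq:F1}, its $H^1(D_0)$ norm is $\gtrsim|F(u)|$. Dividing by the norm of $v$ proves the lower bound. That bound is at least $cb^{1-\eta}$, which exceeds one for large $b_0$.
\end{proof}

\begin{remark}
Let $H\simeq k^{-1}$ and $h\le k^{-3/2}$, the scaling used in \cite{FGLW}. Theorem~\ref{thm:lower} shows that a prescribed width and a common level can guarantee a contraction in all stable media of contrast $\Lambda(\eta)$ only if $2^\ell\gtrsim k^{1/8}$. This means at least of order $k^{13/4}$ coarse basis functions. The medium of the theorem has $S\lesssim k$, so Corollary~\ref{cor:dim} applies to it when $h^{-1}$ is polynomial in $k$. With a suitable choice of widths, $O(k^3\log^6k)$ functions are then enough.
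\end{remark}

\begin{remark}[Scope]
The medium in Theorem~\ref{thm:lower} is anisotropic, and it depends on $E$, the width, $h$ and $k$. Only its contrast is fixed. Part (ii) concerns the energy norm of the error operator, which is the quantity bounded in \cite{FGLW,FGLL}. It does not assert that the spectral radius exceeds one.
\end{remark}

\section{Conclusion}

For multilinear elements on Cartesian grids and subdomains of size $H\le c_0/k$, edge multiscale spaces are superalgebraically accurate in every medium of bounded contrast, for most overlap widths. Under polynomial stability, this gives a contractive hybrid Schwarz iteration whose coarse space has dimension $k^d$ up to logarithmic factors, without an eigenvalue problem. In three dimensions a single width cannot be fixed independently of the medium: for a prescribed width, the rate $2^{-\ell/2}$ cannot be improved by any power uniformly over anisotropic media of large contrast.

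Several questions remain. We do not know whether the exponent $1/3$ in the single-width rate $\exp(-c2^{\ell/3})$ is optimal. Our constants depend on the contrast, and we have not tested Algorithm~\ref{alg} numerically. Finally, the proof of Theorem~\ref{thm:most} uses the equation only through Lemma~\ref{lem:step}. An analogue of that lemma for Maxwell's equations would carry the local theory over to that setting.

\begin{thebibliography}{99}

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{BL} I. Babu\v{s}ka and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9(1):373--406, 2011.

\bibitem{BS} A. Buhr and K. Smetana. Randomized local model order reduction. \emph{SIAM J. Sci. Comput.}, 40(4):A2120--A2151, 2018.

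\bibitem{CM} T. H. Colding and W. P. Minicozzi II. Harmonic functions on manifolds. \emph{Ann. of Math.}, 146(3):725--747, 1997.

\bibitem{Dixon} J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.}, 20(4):812--814, 1983.

\bibitem{Filonov} N. Filonov. Second-order elliptic equation of divergence form having a compactly supported solution. \emph{J. Math. Sci.}, 106:3078--3086, 2001.

\bibitem{FCL} S. Fu, E. Chung, and G. Li. Edge multiscale methods for elliptic problems with heterogeneous coefficients. \emph{J. Comput. Phys.}, 396:228--242, 2019.

\bibitem{FGLL} S. Fu, S. Gong, G. Li, and Y. Liao. Robust edge multiscale space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems. arXiv:2610.41095, 2026.

\bibitem{FGLW} S. Fu, S. Gong, G. Li, and Y. Wang. Discrete edge multiscale space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems. arXiv:2610.19354, 2026.

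\bibitem{FuLi} S. Fu and G. Li. Edge multiscale finite element methods. arXiv:2607.03710, 2026.

\bibitem{FLCG} S. Fu, G. Li, R. Craster, and S. Guenneau. Wavelet-based edge multiscale finite element method for Helmholtz problems in perforated domains. \emph{Multiscale Model. Simul.}, 19(4):1684--1709, 2021.

\bibitem{GS} J. Galkowski and E. A. Spence. Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems. \emph{SIAM J. Numer. Anal.}, 64(1):29--54, 2026.

\bibitem{GST} J. Galkowski, E. A. Spence, and P.-H. Tournier. Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation. arXiv:2610.11774, 2026.

\bibitem{GGGLS} S. Gong, M. J. Gander, I. G. Graham, D. Lafontaine, and E. A. Spence. Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation. \emph{Numer. Math.}, 152(2):259--306, 2022.

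\bibitem{GGS} S. Gong, I. G. Graham, and E. A. Spence. Convergence of restricted additive Schwarz with impedance transmission conditions for discretised Helmholtz problems. \emph{Math. Comp.}, 92(339):175--215, 2023.

\bibitem{HMP} M. Hauck, C. Ma, and D. Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{HuLi} Q. Hu and Z. Li. A hybrid two-level weighted Schwarz method for Helmholtz equations. \emph{SIAM J. Numer. Anal.}, 63(2):716--743, 2025.

\bibitem{PLi} P. Li. Harmonic sections of polynomial growth. \emph{Math. Res. Lett.}, 4(1):35--44, 1997.

\bibitem{LXZZ} P. Lu, X. Xu, B. Zheng, and J. Zou. Two-level hybrid Schwarz preconditioners for the Helmholtz equation with high wave number. \emph{SIAM J. Numer. Anal.}, 63(6):2187--2220, 2025.

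\bibitem{MASZ} C. Ma, C. Alber, R. Scheichl, and Y. Zhang. Two-level restricted additive Schwarz preconditioner based on multiscale spectral generalized FEM for heterogeneous Helmholtz problems. \emph{J. Sci. Comput.}, 105(3):99, 2025.

\bibitem{Miller} K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients. \emph{Arch. Rational Mech. Anal.}, 54:105--117, 1974.

\bibitem{Necas} J. Ne\v{c}as. Sur une m\'ethode pour r\'esoudre les \'equations aux d\'eriv\'ees partielles du type elliptique, voisine de la variationnelle. \emph{Ann. Scuola Norm. Sup. Pisa (3)}, 16:305--326, 1962.

\bibitem{Plis} A. Pli\'s. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 11:95--100, 1963.

\bibitem{SZ} L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. \emph{Math. Comp.}, 54(190):483--493, 1990.

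\end{thebibliography}

\end{document}
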